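# Optimal Slices for Sliced Stein Discrepancy in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The max-sliced kernelized Stein discrepancy is defined by a non-convex maximization over slicing directions. Gradient ascent and active slices carry no guarantee of coming near the maximum, and exhaustive search is exponential in the dimension. We show that the global problem can be solved from samples in polynomial time, to any fixed additive accuracy. The model needs a Lipschitz score with bounded mean. The data need only lie within bounded $\chi^2$-divergence of some unknown distribution with a bounded Poincaré constant. We also optimize all score directions jointly, obtaining a Parseval frame with nearly the optimal value and an orthogonal basis with nearly half of it. The same method globally maximizes other projection indices, including the max-sliced Wasserstein distance. In contrast, finding a slice that is optimal to inverse-polynomial accuracy is NP-hard, even for Gaussian data.

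## 1 Introduction

The *sliced kernelized Stein discrepancy* (SKSD) of Gong et al. (2021a) compares a model $p$ with data from $q$ on $\mathbb R^D$. It projects the model's score along a direction $r$ and the data along a direction $g$. Its usefulness in high dimensions rests on finding directions along which the discrepancy is large, and that paper named efficient search for them as an open problem.

Gong et al. (2021b) proposed *active slices*, which optimize a surrogate objective by eigendecomposition. These perform well in experiments, but the analysis does not compare their value with the optimum. The authors also note that their construction of an orthogonal basis has no optimality guarantee. Other max-sliced discrepancies meet the same difficulty. To our knowledge, general guarantees for them either concern stationary points or require time exponential in $D$.

We prove that near-optimal slices can be found in polynomial time. We assume no independence, planted direction, spectral gap or good initialization. The results are the following.

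- **The best slice.** For every fixed $\varepsilon$, we find $(r,g)$ within $\varepsilon$ of the global maximum of SKSD, in time and samples polynomial in $D$ (Theorem 3).
- **The best basis.** We find a Parseval frame that is optimal up to $\varepsilon$ per dimension, and an orthogonal basis that attains half the optimum up to the same error (Theorem 4).
- **All projections at once.** We compute a list of directions that reproduces the law of *every* low-dimensional projection up to $\varepsilon$ (Theorem 2). This gives an approximation scheme for projection pursuit in general.
- **Limits.** Inverse-polynomial accuracy is NP-hard. For projection pursuit, so is constant accuracy if only the covariance is bounded (Proposition 3).

**Road map:** Section 2 recalls SKSD and shows that the top active slice can have value zero. Section 3 gives the two main tools. Sections 4 and 5 treat single slices and bases. Section 6 states the algorithm and its cost. Notation, assumptions and all proofs are in the appendix.

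## 2 Background

### 2.1 Sliced kernelized Stein discrepancy

Let $s_p=\nabla\log p$, and let $\mathcal H$ be the RKHS of a kernel $k$ on $\mathbb R$. The discrepancy of the slice $(r,g)$ is

$$
SK(r,g)=\Big(\sup_{\|h\|_{\mathcal H}\le1}\mathbb E_q\big[(r\cdot s_p(x))\,h(g\cdot x)+(r\cdot g)\,h'(g\cdot x)\big]\Big)^2=r^TM_g\,r. \tag{1}
$$

Here

$$
M_g=\mathbb E\big[s_p(x)s_p(x')^Tk+s_p(x)g^T\partial_2k+g\,s_p(x')^T\partial_1k+gg^T\partial_1\partial_2k\big], \tag{2}
$$

where $x,x'\sim q$ are independent and the kernel is evaluated at $(g\cdot x,g\cdot x')$.

Maximizing (1) over unit $r$ and $g$ gives *maxSKSD-rg*. Summing $\sup_g SK(r,g)$ over an orthonormal basis $O_r$ gives *maxSKSD-g*. Under our assumptions these are $O(1)$ and $O(D)$ respectively, which sets the scale of our errors.

### 2.2 Are active slices close to optimal?

Put $f^*=s_p-s_q$. The top active slice takes $r$ to be the leading eigenvector of $S=\mathbb E_q[f^*f^{*T}]$. It then takes $g$ to be the leading eigenvector of $H_r=\mathbb E_q[\nabla(r\cdot f^*)\nabla(r\cdot f^*)^T]$. This can fail even when $f^*$ is known exactly.

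**Proposition 1 (A blind active slice).** *Fix an RBF kernel and let $q=\mathcal N(0,I_D)$. For every large even $D$ there is a model with $\frac12I\preceq-\nabla^2\log p\preceq\frac32I$ for which the top active slice has $SK=0$, while maxSKSD-rg exceeds a positive constant independent of $D$.*

The matrix $S$ records how large the score difference is. It does not record whether any projection can detect that difference.

## 3 Reducing the slice search to polynomial optimization

### 3.1 What does a Poincaré inequality provide?

Call a law *$L$-regular* if it has a density $w$ with respect to a probability measure $\pi$, where $\int w^2d\pi\le L$ and $\pi$ has Poincaré constant at most $L$. The algorithm is never given $\pi$.

The class contains strongly log-concave laws and products of Laplace laws. By the recently proved Kannan–Lovász–Simonovits conjecture (see Bizeul et al., 2026), it contains all log-concave laws with bounded covariance, although our proofs do not use this. It also contains non-smooth and multimodal laws. In particular, if $p$ has a bounded Poincaré constant, every alternative with bounded $\chi^2(q\|p)$ is regular.

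For a symmetric tensor $T$ of order $j$ on $\mathbb R^n$, write $T[u]=\langle T,u^{\otimes j}\rangle$. Let $\|T\|_{(a)}$ be the operator norm of $T$ reshaped into an $n^a\times n^{j-a}$ matrix. Call $T$ *$K$-tame* if $\|T\|_{(1)}\le K$ and, when $j\ge3$, also $\|T\|_{(2)}\le K$.

**Proposition 2 (Cumulants are tame).** *Let $y\in\mathbb R^n$ be $L$-regular. For each $j\ge2$, its cumulant tensor $\kappa_j(y)$ is $K$-tame, with $K$ depending only on $j$ and $L$. Moreover, $\mathbb E\exp(c|u\cdot(y-\mathbb Ey)|)\le C$ for $|u|\le1$, with $c,C>0$ depending only on $L$.*

The $j$-th cumulant of $u\cdot y$ is $\kappa_j(y)[u]$, so the law of a projection is governed by tame polynomials in $u$. These polynomials need not be close to low-dimensional ones. For a product of Laplace laws, $\kappa_4$ is diagonal and has Frobenius norm of order $\sqrt n$.

### 3.2 Can tame polynomials be optimized globally?

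**Theorem 1 (Searching a system of tame polynomials).** *Let $T_1,\dots,T_m$ be $1$-tame tensors of order at most $J$ on $\mathbb R^n$. A randomized algorithm running in time $n^{\mathrm{poly}(m,J,1/\varepsilon)}\log(2/\zeta)$ returns a list of points in the unit ball. With probability at least $1-\zeta$, for every $u$ in the unit ball the list contains $\hat u$ with*

$$
|T_i[\hat u]-T_i[u]|\le\varepsilon\qquad(i=1,\dots,m).
$$

The proof has two parts. First, the tensors of order at least three depend on $u$ only through a seminorm in which a standard Gaussian vector has size $O(\sqrt{\log n})$. A scaled Gaussian vector therefore lands near $u$ in this seminorm with inverse-polynomial probability, although it is far from $u$ in Euclidean distance.

Second, quadratic forms have no such seminorm, so we impose them through a semidefinite relaxation. Either the relaxation has a diffuse solution, which can be rounded, or an eigenvector of its most diffuse solution points towards $u$.

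## 4 Optimal slice directions $r$ and $g$

The two tools let us search all projections of a regular law. We allow several projections to share one parameter $u$, and we allow linear and quadratic side conditions.

**Theorem 2 (A computable net of all projections).** *Fix $m,L,\varepsilon$. Let $y$ be a random matrix with $n$ columns and at most $m$ rows, whose law is $L$-regular, and put $\bar y=y-\mathbb Ey$. Let $Q_i$ be at most $m$ given linear or quadratic forms of operator norm at most $1$.*

*There is an algorithm that uses $(n/\zeta)^{C}$ samples and time, with $C=C(m,L,\varepsilon)$, and returns a list of points in the unit ball. With probability at least $1-\zeta$, for every $|u|\le1$ the list contains $\hat u$ such that*

$$
W_2(\bar y\hat u,\bar yu)\le\varepsilon\qquad\text{and}\qquad|Q_i(\hat u)-Q_i(u)|\le\varepsilon\ \text{ for all }i.
$$

The discrepancy (1) depends only on $r\cdot g$ and on a two-dimensional projection of $(s_p(x),x)$. When the score is Lipschitz, this lifted vector is regular. We therefore never estimate $s_q$, which need not even exist.

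**Theorem 3 (Globally optimal slices).** *Assume Assumptions 1 (regular data), 2 (Lipschitz score) and 3 (smooth kernel), and fix $\varepsilon$. Given a matrix $B$ with $\|B\|\le1$, an algorithm using $(D/\zeta)^{C(L,\varepsilon)}$ samples and time returns unit vectors $\hat r,\hat g$ such that, with probability at least $1-\zeta$,*

$$
SK(B\hat r,\hat g)\ \ge\ \sup_{|r|=|g|=1}SK(Br,g)-\varepsilon .
$$

*It evaluates $s_p$ only at the samples.*

The choice $B=I$ solves maxSKSD-rg. The choice $B=rr^T$ finds a near-optimal $g_r$ for a prescribed $r$, and so solves maxSKSD-g for a fixed basis.

Gong et al. (2021b) also raise the extension of slice search to other discrepancies. Theorem 2 provides one.

**Corollary 1 (Projection pursuit).** *Fix $d,L,\varepsilon$. Let $x,x'\in\mathbb R^D$ be $L$-regular, with means of norm at most $L$. Let $\mathcal I$ be a function of two laws on $\mathbb R^d$ that is $1$-Lipschitz for $W_2$ in each argument and computable in polynomial time on empirical laws. Then, with $(D/\zeta)^{O(1)}$ samples and time, one can find with probability at least $1-\zeta$ an $\varepsilon$-maximizer of $\mathcal I(Ux,Ux')$ subject to $UU^T=I_d$.*

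This covers the max-sliced $W_1$ and $W_2$ distances, their $d$-dimensional versions, and max-sliced MMD with an RBF kernel.

## 5 Constructing the orthogonal basis $O_r$

Choosing a basis means choosing $D$ coupled directions, so Theorem 2 does not apply directly. We enlarge the search to *Parseval frames*, which are finite families with $\sum_ir_ir_i^T=I$. A Parseval frame with exactly $D$ members is an orthonormal basis. Define

$$
\mathrm{OPT}=\sup\Big\{\sum_iSK(r_i,g_i):\ \sum_ir_ir_i^T=I,\ |g_i|=1\Big\}.
$$

This is at least the value of maxSKSD-g in the best basis.

**Theorem 4 (Near-optimal frames and bases).** *Assume Assumptions 1–3 and fix $\varepsilon$. For any $N\ge D$, an algorithm using $(N/\zeta)^{C(L,\varepsilon)}$ samples and time returns a Parseval frame $r_1,\dots,r_N$ and unit vectors $g_1,\dots,g_N$. With probability at least $1-\zeta$,*

$$
\sum_{i=1}^NSK(r_i,g_i)\ \ge\ \frac{N}{N+D}\,\mathrm{OPT}-\varepsilon D .
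$$

*In particular, $N=D$ gives an orthonormal basis of value at least $\frac12\mathrm{OPT}-\varepsilon D$. The choice $N=\lceil D/\varepsilon\rceil$ gives value at least $(1-\varepsilon)\mathrm{OPT}-\varepsilon D$.*

The idea is a duality. Any matrix that dominates every $M_g$ has trace at least $\mathrm{OPT}$. For smooth $q$, the active-slice matrix $S$ is one such matrix, up to the factor $k(0,0)$, but its trace can be far too large. The algorithm searches for a dominating matrix of nearly least trace, with Theorem 3 as its oracle. It then builds the frame from the slices found along the way.

## 6 Algorithm

Algorithm 1 is the procedure behind Theorem 1. For a tensor $T$ of order $j\ge3$, let $T(w)$ be its contraction with $w$ in one slot, reshaped into an $n\times n^{j-2}$ matrix. Define

$$
\|w\|_\star=\max\{\|T_i(w)\|:\ T_i\text{ has order at least }3\},
$$

where an empty maximum is zero. The parameters are

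$$
\eta=\frac{\varepsilon}{8J},\qquad\gamma=\frac{\eta^4}{12(m+1)},\qquad t=\sqrt{2\log(4mn^J)}.
$$

**Algorithm 1 (One trial of the slice search).**

1. Draw a seed $w\sim\mathcal N(0,(\eta/t)^2I)$. For each $T_i$ of order one or two, draw $a_i$ uniformly from $[-1,1]$.
2. Let $\mathcal F$ be the convex set of pairs $(\mu,Y)$ satisfying
$$Y\succeq\mu\mu^T,\qquad\operatorname{tr}Y\le1,\qquad\|\mu-w\|_\star\le\eta,$$
together with $|\langle T_i,\mu\rangle-a_i|\le\eta$ for order one and $|\langle T_i,Y\rangle-a_i|\le\eta$ for order two. Abort if $\mathcal F$ is empty. Set $v=0$.
3. Minimize over $\mathcal F$ the Frobenius norm of
$$Z=Y-\mu v^T-v\mu^T+vv^T.$$
If the minimum is at most $\gamma$, go to step 5.
4. Pick $e$ uniformly from an orthonormal eigenbasis of $Z$, give it a random sign, and set $v\leftarrow v+\gamma e/3$. Return to step 3. Abort after more than $9/\gamma^2$ updates.
5. Draw $\tilde u\sim\mathcal N(\mu,Y-\mu\mu^T)$ and output $\hat u=\tilde u/\max(1,|\tilde u|)$.

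To find a slice, we run polynomially many trials on empirical cumulants of the lifted data. We then keep the candidate with the largest SKSD on fresh samples.

### 6.1 Computational cost

The exponent in Theorems 2–4 does not depend on the dimension. It does depend on $\varepsilon$ and $L$, through a compactness argument that we have not quantified. The results therefore settle tractability for fixed accuracy, but they do not give a practical replacement for active slices. Some dependence of the exponent on $\varepsilon$ is unavoidable.

**Proposition 3 (Limits of slice search).** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the following hold.*

*(a) For a fixed RBF kernel, no polynomial-time algorithm finds a slice within $D^{-5}$ of maxSKSD-rg. This holds under Assumptions 1–3, even when $q=\mathcal N(0,I)$ and $\frac12I\preceq-\nabla^2\log p\preceq\frac32I$.*

*(b) Corollary 1 fails for $d=1$ and $\mathcal I=W_1$ if regularity is weakened to bounded covariance.*

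## 7 Related Work

**Slice optimization:** Active slices adapt the active subspace method of Constantine et al. (2014). For max-sliced Wasserstein distances (Deshpande et al., 2019), Lin et al. (2020) and Nietert et al. (2022) prove convergence to stationary points. Global guarantees in projection pursuit (Huber, 1985) are known under structural assumptions, such as independent components (Goyal et al., 2014) or an independent Gaussian complement (Goyal & Shetty, 2019). For Gaussian inputs, Diakonikolas et al. (2021) reduce the search for a halfspace to a subspace of constant dimension. Theorem 2 assumes neither independence nor Gaussianity.

**Tensor optimization:** The scheme of de la Vega et al. (2005) has error proportional to the Frobenius norm, which grows with the dimension here. Brandão & Harrow (2015) approximate certain operator norms using nets in a weaker norm. Ma et al. (2016) and Schramm & Steurer (2017) control Gaussian contractions through reshapings, in order to decompose nearly low-rank tensors. We use that device on tensors with no low-rank structure.

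**Other borrowed tools:** The seed estimate is the standard proof of the dual Sudakov inequality (Ledoux & Talagrand, 1991). Minimizing a norm over a relaxation to force correlation with every solution comes from list-decodable regression (Karmalkar et al., 2019; Raghavendra & Yau, 2020). Iterated Poincaré inequalities for polynomials are used by Kothari & Steinhardt (2017) and Li & Liu (2022). The duality in Section 5 parallels that for optimal quantum measurements (Yuen et al., 1975), and the rounding there is a form of leverage-score sampling.

## 8 Conclusion

For regular data and Lipschitz scores, the optimal slices of SKSD can be approximated to any fixed accuracy in polynomial time. The same holds for optimal frames and for other max-sliced discrepancies. It remains open to determine the best exponent, to decide whether the factor $\frac12$ for bases can be improved, and to turn the search into a practical method.

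## References

Alimonti, P. and Kann, V. Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.*, 2000.

Banach, S. Über homogene Polynome in $(L^2)$. *Studia Math.*, 1938.

Bizeul, P., Klartag, B., and Lehec, J. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.

Borovkov, A. and Utev, S. On an inequality and a related characterization of the normal distribution. *Theory Probab. Appl.*, 1984.

Brandão, F. and Harrow, A. Estimating operator norms using covering nets. arXiv:1509.05065, 2015.

Constantine, P., Dow, E., and Wang, Q. Active subspace methods in theory and practice. *SIAM J. Sci. Comput.*, 2014.

de la Vega, W. F., Karpinski, M., Kannan, R., and Vempala, S. Tensor decomposition and approximation schemes for constraint satisfaction problems. *STOC*, 2005.

Deshpande, I. et al. Max-sliced Wasserstein distance and its use for GANs. *CVPR*, 2019.

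Diakonikolas, I., Kane, D., Kontonis, V., Tzamos, C., and Zarifis, N. Agnostic proper learning of halfspaces under Gaussian marginals. *COLT*, 2021.

Fournier, N. and Guillin, A. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields*, 2015.

Gong, W., Li, Y., and Hernández-Lobato, J. M. Sliced kernelized Stein discrepancy. *ICLR*, 2021a.

Gong, W., Zhang, K., Li, Y., and Hernández-Lobato, J. M. Active slices for sliced Stein discrepancy. *ICML*, 2021b.

Goyal, N. and Shetty, A. Non-Gaussian component analysis using entropy methods. *STOC*, 2019.

Goyal, N., Vempala, S., and Xiao, Y. Fourier PCA and robust tensor decomposition. *STOC*, 2014.

Huber, P. Projection pursuit. *Ann. Statist.*, 1985.

Karmalkar, S., Klivans, A., and Kothari, P. List-decodable linear regression. *NeurIPS*, 2019.

Kothari, P. and Steinhardt, J. Better agnostic clustering via relaxed tensor norms. arXiv:1711.07465, 2017.

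Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Li, J. and Liu, A. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.

Lin, T., Fan, C., Ho, N., Cuturi, M., and Jordan, M. Projection robust Wasserstein distance and Riemannian optimization. *NeurIPS*, 2020.

Ma, T., Shi, J., and Steurer, D. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*, 2016.

Motzkin, T. and Straus, E. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 1965.

Nesterov, Y. Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper, 2003.

Nietert, S., Sadhu, R., Goldfeld, Z., and Kato, K. Statistical, robustness, and computational guarantees for sliced Wasserstein distances. *NeurIPS*, 2022.

Raghavendra, P. and Yau, M. List decodable learning via sum of squares. *SODA*, 2020.

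Schramm, T. and Steurer, D. Fast and robust tensor decomposition with applications to dictionary learning. *COLT*, 2017.

Tropp, J. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

Yuen, H., Kennedy, R., and Lax, M. Optimum testing of multiple hypotheses in quantum detection theory. *IEEE Trans. Inform. Theory*, 1975.

## A Terms and Notations

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_{\rm tr}$ for the trace norm. Distances between random vectors refer to their laws. Dimensions are at least $2$, and $\varepsilon,\zeta\in(0,1)$.

Constants $c,C>0$ may change between lines. They never depend on $n$, $D$, $N$ or $\zeta$. Outside running times and sample sizes, they do not depend on the accuracy parameters either.

We count arithmetic operations and score evaluations. As is customary, eigendecompositions and bounded semidefinite programs are treated as exactly solvable. Solving them to sufficiently small inverse-polynomial error changes only constants. In particular, the objective in step 3 is strongly convex in $Z$ after squaring, so an approximate minimizer is close to the exact one.

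## B Assumptions and Definitions

**Definition B.1 (Regular law).** Let $L\ge1$. A law is $L$-regular if it equals $w\,d\pi$, where $\pi$ is a probability measure, $\int w^2d\pi\le L$, and

$$
\operatorname{Var}_\pi f\le L\,\mathbb E_\pi|\nabla f|^2\qquad\text{for all }f\in C^1\cap L^2(\pi).
$$

**Assumption 1** (Regular data). The law $q$ is $L$-regular, and we receive i.i.d. samples from it.

**Assumption 2** (Lipschitz score). The score $s_p$ is $C^1$, $\|\nabla s_p\|\le L$ everywhere, and $|\mathbb E_qs_p|\le L$.

**Assumption 3** (Smooth kernel). The kernel is $k(s,t)=\phi(s-t)$, where $\phi\in C^4$ and $\phi(0),|\phi''(0)|,\phi^{(4)}(0)\le L^2$. RBF and IMQ kernels with fixed bandwidth qualify. The unit ball of $\mathcal H$ is then translation invariant, and its members satisfy $|h|,|h'|,|h''|\le L$.

We use four standard facts.

**(F1)** The image of an $L$-regular law under a $C^1$, $\lambda$-Lipschitz map with $\lambda\ge1$ is $\lambda^2L$-regular. This follows from the chain rule and Jensen's inequality.

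**(F2)** The product of two $L$-regular laws is $L^2$-regular, by tensorization of the Poincaré inequality.

**(F3)** For $\pi$ as above and unit $u$, we have $\mathbb E_\pi\exp(c|u\cdot(y-\mathbb E_\pi y)|/\sqrt L)\le2$ with a universal $c$ (Borovkov & Utev, 1984).

**(F4)** Let $B_i$ be $d_1\times d_2$ matrices with $\sum B_iB_i^T\preceq I$ and $\sum B_i^TB_i\preceq I$. For independent standard Gaussians $\xi_i$,
$$\mathbb P\Big(\Big\|\sum\xi_iB_i\Big\|\ge t\Big)\le(d_1+d_2)e^{-t^2/2}$$
(Tropp, 2012).

## C Theory related to polynomial optimization

### C.1 Proof of Proposition 2

Here constants may depend on $L$ and on the tensor orders. Translate so that $\pi$ has mean zero. This does not change cumulants of order at least two. By (F3), $\Lambda(\theta)=\log\mathbb E_\pi e^{\theta\cdot y}$ is analytic near zero.

**Appell polynomials.** Define

$$
A_j(y)=\nabla_\theta^j\,e^{\theta\cdot y-\Lambda(\theta)}\big|_{\theta=0}.
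$$

Then $A_0=1$, and $\mathbb E_\pi A_j=0$ for $j\ge1$. Let $B$ be a symmetric tensor of order $j$, and let $B_a$ be $B$ with its first index fixed to $a$. We have $\partial_a\langle B,A_j\rangle=j\langle B_a,A_{j-1}\rangle$. The Poincaré inequality and induction give

$$
\mathbb E_\pi\langle B,A_j\rangle^2\le Lj^2\sum_a\mathbb E_\pi\langle B_a,A_{j-1}\rangle^2\le L^j(j!)^2|B|^2 .
$$

The final bound extends to all $B$ by symmetrization. By Cauchy–Schwarz,

$$
\|\mathbb E_\pi[A_i\otimes A_j]\|\le C,\qquad|\mathbb E_\pi[wA_j]|\le C, \tag{3}
$$

where the first expression is read as an $n^i\times n^j$ matrix.

**Cumulants of $\pi$.** Write $\kappa_j=\nabla^j\Lambda(0)$. We have

$$
\mathbb E_\pi\big[e^{\theta\cdot y-\Lambda(\theta)}e^{\vartheta\cdot y-\Lambda(\vartheta)}\big]=e^{\Lambda(\theta+\vartheta)-\Lambda(\theta)-\Lambda(\vartheta)} .
$$

At $\theta=0$, the first two $\theta$-derivatives of the right side are

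$$
\nabla\Lambda(\vartheta)\qquad\text{and}\qquad\nabla^2\Lambda(\vartheta)-\nabla^2\Lambda(0)+\nabla\Lambda(\vartheta)^{\otimes2}.
$$

Differentiating these $j\ge1$ times at $\vartheta=0$ gives

$$
\mathbb E_\pi[A_1\otimes A_j]=\kappa_{j+1},\qquad
\mathbb E_\pi[A_2\otimes A_j]=\kappa_{j+2}+\sum_{\emptyset\ne I\subsetneq[j]}\kappa_{1+|I|}\otimes\kappa_{1+j-|I|}.
$$

In each summand, each factor receives one of the two $\theta$-indices. The first factor receives the $\vartheta$-indices in $I$, and the second receives the rest.

The first identity and (3) bound $\|\kappa_{j+1}\|_{(1)}$. As an $n^2\times n^j$ matrix, each summand in the second identity is a Kronecker product of two such reshapings, up to a permutation of columns. Its norm is therefore bounded. The second identity and (3) then bound $\|\kappa_{j+2}\|_{(2)}$.

**Cumulants of $w\,d\pi$.** The cumulant generating function is $\Lambda+\log G$, where $G(\theta)=\mathbb E_\pi[we^{\theta\cdot y-\Lambda(\theta)}]$. We have $G(0)=1$, and $|\nabla^jG(0)|=|\mathbb E_\pi[wA_j]|\le C$ by (3).

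By the chain rule, $\nabla^j\log G(0)$ is a fixed linear combination of tensor products of these derivatives. Its Frobenius norm is therefore bounded, and so is the operator norm of every reshaping. This proves tameness.

Finally, Cauchy–Schwarz and (F3) give $\mathbb E_\pi[we^{c|u\cdot y|}]\le C$ for $|u|\le1$. This bounds the mean of $w\,d\pi$ and yields the exponential moment estimate. ∎

### C.2 Proof of Theorem 1

Fix $u$ with $|u|\le1$. We show that one trial of Algorithm 1 matches all the values $T_i[u]$ to within $\varepsilon/2$, with probability at least $n^{-\mathrm{poly}(m,J,1/\varepsilon)}$.

**Properties of the seminorm.** Let $T$ be one of the tensors of order at least three. For any orthonormal basis $(e_a)$, tameness and symmetry give

$$
\sum_aT(e_a)T(e_a)^T\preceq I,\qquad\sum_aT(e_a)^TT(e_a)\preceq I,\qquad|T(e_a)|\le1. \tag{4}
$$

Indeed, the two sums are Gram matrices of the reshapings that define $\|T\|_{(1)}$ and $\|T\|_{(2)}$. We also have $\|z\|_\star\le|z|$. Replacing one argument of $T$ at a time shows that

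$$
|T[u']-T[u]|\le J\,\|u'-u\|_\star\qquad\text{for }|u'|\le1. \tag{5}
$$

**The seed.** Let $\mathcal A=\{z:\|z\|_\star\le\eta\}$ and $\sigma=\eta/t$. By (4) and (F4),

$$
\mathbb P(w\notin\mathcal A)\le2mn^Je^{-t^2/2}=\tfrac12 .
$$

The set $\mathcal A$ is symmetric, so shifting the Gaussian density gives

$$
\mathbb P(w-u\in\mathcal A)=e^{-|u|^2/2\sigma^2}\,\mathbb E\big[\mathbf 1_{\mathcal A}(w)\cosh(u\cdot w/\sigma^2)\big]\ge\tfrac12(4mn^J)^{-1/\eta^2}.
$$

Independently, every $a_i$ is within $\eta$ of $T_i[u]$ with joint probability at least $(\eta/2)^m$. Condition on both events. Then $(u,uu^T)\in\mathcal F$.

**The updates.** Suppose that $|v-u|\le1$, as is true initially, and that the minimizer in step 3 has $|Z|>\gamma$. Since $|\mu|\le1$ and $|v|\le2$,

$$
Z=(Y-\mu\mu^T)+(\mu-v)(\mu-v)^T\succeq0,\qquad\operatorname{tr}Z\le9.
$$

The matrix $Z$ is affine in $(\mu,Y)$, and it equals $(u-v)(u-v)^T$ at the feasible point $(u,uu^T)$. First-order optimality therefore gives

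$$
(u-v)^TZ(u-v)\ge|Z|^2>\gamma^2 .
$$

The eigenvalues of $Z$ are nonnegative and sum to at most $9$. Hence some signed member $e$ of the eigenbasis satisfies $e\cdot(u-v)\ge\gamma/3$.

Step 4 picks this vector with probability at least $1/(2n)$. When it does, $|v-u|^2$ decreases by at least $\gamma^2/9$, which can happen at most $9/\gamma^2$ times. The trial thus reaches step 5 with probability at least $(2n)^{-9/\gamma^2}$.

**The rounding.** Put $X=Y-\mu\mu^T$. Since $0\preceq X\preceq Z$, we have $\|X\|\le\gamma$. Also $\operatorname{tr}X\le1$.

For a tame tensor $T$ of order one, $T[\tilde u]$ has mean $\langle T,\mu\rangle$ and variance at most $\gamma$. For a tame tensor of order two, including the identity, the mean is $\langle T,Y\rangle$ and the variance is

$$
2\operatorname{tr}(TXTX)+4\mu^TTXT\mu\le2|X|^2+4\gamma\le6\gamma .
$$

For order at least three, let $(\lambda_a,e_a)$ be the eigenpairs of $X$ and put $B_a=\sqrt{\lambda_a}\,T(e_a)$. Then $G=T(\tilde u-\mu)$ has the law of $\sum_a\xi_aB_a$. By Wick's formula,

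$$
\mathbb E\operatorname{tr}(GG^T)^2=\operatorname{tr}\Big(\sum_aB_aB_a^T\Big)^2+\operatorname{tr}\Big(\sum_aB_a^TB_a\Big)^2+\sum_{a,b}\operatorname{tr}(B_aB_b^T)^2 ,
$$

where $\operatorname{tr}M^2$ means the trace of $M^2$. The last term is at most the middle one, because $\operatorname{tr}M^2\le\operatorname{tr}MM^T$. By (4), both matrix sums have norm at most $\gamma$ and trace at most $1$. Hence $\mathbb E\|G\|^4\le3\gamma$.

Apply Markov's inequality to the $m$ tensors and to the identity. Each deviates by more than $\eta$ with probability at most $6\gamma/\eta^4=1/(2(m+1))$. So with probability at least $\frac12$, all of the following hold:

- $|\tilde u|^2\le1+\eta$;
- $|T_i[\tilde u]-T_i[u]|\le3\eta$ for every $T_i$ of order one or two;
- $\|\tilde u-u\|_\star\le\|\tilde u-\mu\|_\star+\|\mu-w\|_\star+\|w-u\|_\star\le3\eta$.

Rescaling $\tilde u$ to $\hat u$ moves it by at most $\eta$ and changes each low-order value by at most $\eta$. By (5), every error is then at most $4J\eta=\varepsilon/2$.

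**All $u$ at once.** Partition $[-1,1]^m$ into cubes of side at most $\varepsilon/2$. For each cube that contains some value vector $(T_i[u])_i$, fix one such $u$. There are at most $(5/\varepsilon)^m$ representatives. After $n^{\mathrm{poly}(m,J,1/\varepsilon)}\log(2/\zeta)$ independent trials, all of them are matched with probability at least $1-\zeta$. Each trial solves $O(\gamma^{-2})$ semidefinite programs of size $\mathrm{poly}(m,n^J)$. ∎

## D Theory related to optimal slices

### D.1 Proof of Theorem 2

Pad $y$ with zero rows so that it has $m$ rows. Fix a dense sequence $\theta_1,\theta_2,\dots$ in the unit sphere of $\mathbb R^m$.

**Lemma 1 (Finitely many cumulants suffice).** *Let $\mathcal P$ be the set of centered laws on $\mathbb R^m$ with $\mathbb Ee^{c|\theta\cdot Y|}\le C$ for all unit $\theta$. For each $\varepsilon$ there is $J$ with the following property. If $Y,Y'$ have laws in $\mathcal P$ and*

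$$
|\kappa_j(\theta_i\cdot Y)-\kappa_j(\theta_i\cdot Y')|\le1/J\qquad(i\le J,\ 2\le j\le J),
$$

*then $W_2(Y,Y')\le\varepsilon$.*

*Proof.* Otherwise there is a counterexample pair for every $J$. By the uniform exponential moments, both laws converge along a subsequence, in $W_2$ and in all moments. The two limits have exponential moments, and they have equal moments along each $\theta_i$. Their projections on each $\theta_i$ therefore coincide. Their characteristic functions agree on a dense set, so the limits are equal. This contradicts $W_2>\varepsilon$. ∎

By (F1), $\theta^Ty$ is $L$-regular for every unit $\theta$. Proposition 2 shows that the laws of $\bar yu$, for $|u|\le1$, lie in one class $\mathcal P$ depending only on $m$ and $L$. Take $J$ from Lemma 1. For $i\le J$ and $2\le j\le J$, the tensors $T_{ij}=\kappa_j(\theta_i^Ty)$ are $K$-tame with $K=K(J,L)$, and

$$
T_{ij}[u]=\kappa_j(\theta_i\cdot\bar yu).
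$$

Let $\hat T_{ij}$ be the corresponding cumulant tensors of the empirical law. They are unchanged by translation, so in the analysis we may assume $\mathbb Ey=0$. Each entry is a fixed polynomial in empirical moments of order at most $J$. With $M$ samples, each such moment has bounded mean and variance at most $C(J,L)/M$.

Chebyshev's inequality and a union bound over the moments show that $M=(n/\zeta)^C$ samples suffice for

$$
|\hat T_{ij}-T_{ij}|\le\frac1{4J}\qquad\text{for all }i,j,
$$

with probability at least $1-\zeta/2$. On this event, $\hat T_{ij}/(K+1)$ is $1$-tame.

Apply Theorem 1 to these tensors and the forms $Q_i$, with failure probability $\zeta/2$ and accuracy $\min\{\varepsilon,1/(2J(K+1))\}$. For every $u$ we obtain $\hat u$ that matches the forms and satisfies $|T_{ij}[\hat u]-T_{ij}[u]|\le1/J$. Lemma 1 completes the proof. ∎

### D.2 Proof of Theorem 3

Let $y$ be the $2\times2D$ matrix with rows $(B^Ts_p(x),0)$ and $(0,x)$. By (F1) it is $L(L^2+1)$-regular. For $u=(r,g)/\sqrt2$ in the unit ball, put

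$$
(a,b)=\sqrt2\,\bar yu,\qquad c_1=Br\cdot\mathbb E_qs_p,\qquad c_2=Br\cdot g.
$$

By translation invariance of the unit ball of $\mathcal H$,

$$
\sqrt{SK(Br,g)}=\sup_{\|h\|_{\mathcal H}\le1}\mathbb E\big[(a+c_1)h(b)+c_2h'(b)\big]. \tag{6}
$$

The quantities $\mathbb Ea^2$, $|c_1|$ and $|c_2|$ are bounded by a constant. Hence (6) is bounded, and taking $B=I$ gives $\|M_g\|\le C$.

Consider a second tuple $(a',b',c_1',c_2')$ under any coupling. For each $h$, the two expectations in (6) differ by at most

$$
L\Big(\|a-a'\|_{L^2}+|c_1-c_1'|+|c_2-c_2'|+\big(\|a+c_1\|_{L^2}+|c_2|\big)\|b-b'\|_{L^2}\Big).
$$

Thus $SK(Br,g)$ is $C$-Lipschitz in $c_1$, $c_2$ and, for $W_2$, the law of $(a,b)$.

Let $\delta=c\varepsilon$. Estimate $\mathbb E_qs_p$ to Euclidean error $\delta$ by a sample mean $\hat s$. Apply Theorem 2 with accuracy $\delta$ and the four forms

$$
|r|^2,\qquad|g|^2,\qquad Br\cdot g,\qquad Br\cdot\hat s,
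$$

each divided by a constant so that its norm is at most $1$.

The candidate that matches an optimal unit pair has value within $C\delta$ of the optimum. Its two blocks have norms within $C\delta$ of $1$. Normalizing them changes $(a,b)$ in $L^2$, and also $c_1$ and $c_2$, by at most $C\delta$. So after normalizing every candidate with nonzero blocks, the list contains a $C\delta$-optimal unit pair.

Each entry of the integrand in (2) has bounded second moment. By Chebyshev's inequality, polynomially many fresh pairs estimate $M_g$ to Frobenius error $\delta$ for every candidate simultaneously. Return the candidate with the largest estimated value. For small $c$, the total error is at most $\varepsilon$. ∎

### D.3 Proof of Corollary 1

Take $x$ and $x'$ independent. Let $y$ have the $2d$ rows $e_i\otimes x$ and $e_i\otimes x'$, for $i\le d$. It is $dL^2$-regular by (F1) and (F2). If $u$ lists the rows of $U/\sqrt d$, then $\sqrt d\,yu=(Ux,Ux')$.

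Estimate both means to error $\delta$. Apply Theorem 2 with accuracy $\delta$. As side forms, use the entries of $UU^T$ and of the images under $U$ of the two estimated means, suitably scaled.

The candidate $\hat U$ that matches an optimal $U$ reproduces both projected laws to within $C\delta$. It also satisfies $|\hat U\hat U^T-I|\le C\delta$. Replacing it by its polar factor moves it by at most $C\delta$, and therefore moves both laws by at most $C\delta$.

For laws on $\mathbb R^d$ with uniformly bounded exponential moments, the empirical law of $M$ samples has expected $W_2$ error at most $CM^{-c}$ (Fournier & Guillin, 2015). By Markov's inequality, polynomially many fresh samples evaluate $\mathcal I$ on all the polar factors to within $\delta$. Take $\delta=c\varepsilon$ and return the best one. ∎

## E Theory related to the basis $O_r$

We prove Theorem 4. Let $\delta=c\varepsilon$ and $\tau=\delta^2/D$.

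**An upper bound.** For $H\succ0$, define

$$
\lambda(H)=\sup_{|g|=1}\|H^{-1/2}M_gH^{-1/2}\| .
$$

Then $M_g\preceq\lambda(H)H$ for every unit $g$. Summing over a Parseval frame gives

$$
\mathrm{OPT}\le\lambda(H)\operatorname{tr}H. \tag{7}
$$

**Collecting slices.** We run Frank–Wolfe ascent on $\Psi(W)=\operatorname{tr}(W+\tau I)^{1/2}$, starting from $W=0$.

At each step put $H=(W+\tau I)^{1/2}$. Call Theorem 3 on fresh samples, with $B=\tau^{1/4}H^{-1/2}$ and accuracy $\delta^2$. Since $\delta^2/\sqrt\tau=\delta\sqrt D$, the returned $g$ satisfies

$$
\|H^{-1/2}M_gH^{-1/2}\|\ge\lambda(H)-\delta\sqrt D .
$$

Use (2) to compute $\hat M$ with $M_g\preceq\hat M\preceq M_g+\delta I$. Let $v=\hat M^{1/2}e$, where $e$ is a leading unit eigenvector of $\hat M^{1/2}H^{-1}\hat M^{1/2}$. Then

$$
vv^T\preceq M_g+\delta I,\qquad|v|\le C,\qquad v^TH^{-1}v\ge\lambda(H)-\delta\sqrt D. \tag{8}
$$

Stop if $v^TH^{-1}v\le\operatorname{tr}(H^{-1}W)+\delta\sqrt D$. Otherwise store $(v,g)$ and replace $W$ by $W+s(vv^T-W)$, where $s=c\delta\tau^{3/2}$.

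Throughout, $\operatorname{tr}W\le C$, so $\Psi\le C\sqrt D$. When the procedure does not stop, the derivative of $\Psi$ in the direction $vv^T-W$ is

$$
\tfrac12\big(v^TH^{-1}v-\operatorname{tr}(H^{-1}W)\big)\ge\delta/2 .
$$

Along the segment, the second derivative has absolute value at most $C\tau^{-3/2}$. Each update therefore gains at least $c\delta^2\tau^{3/2}$, and the procedure stops after $\mathrm{poly}(D/\delta)$ steps. We give each call a correspondingly small failure probability.

At termination put $\beta=\operatorname{tr}W^{1/2}\le C\sqrt D$. Since $\operatorname{tr}(H^{-1}W)\le\beta$, the stopping rule and (8) give $\lambda(H)\le\beta+2\delta\sqrt D$. Also $\operatorname{tr}H\le\beta+\delta\sqrt D$. By (7),

$$
\beta^2\ge\mathrm{OPT}-C\delta D. \tag{9}
$$

If $W=0$, any frame now satisfies the theorem. Otherwise $W=\sum_ip_iv_iv_i^T$, where the $v_i$ are nonzero stored vectors, $p_i>0$ and $\sum_ip_i\le1$.

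**Rounding to $N$ slices.** Let $d$ be the rank of $W$, and let $\Pi$ be the projector onto its range. Inverses of $W$ are taken on this range. Put $\ell_i=v_i^TW^{-1}v_i$, so that $\sum_ip_i\ell_i=d$.

Draw $i_1,\dots,i_N$ independently, choosing $i$ with probability $p_i\ell_i/d$. Set

$$
\alpha_t=\sqrt{\frac{d}{N\ell_{i_t}}},\qquad z_t=\frac{W^{-1/2}v_{i_t}}{\sqrt{\ell_{i_t}}},\qquad A=\frac dN\sum_{t=1}^Nz_tz_t^T .
$$

The $z_t$ are independent unit vectors with $\mathbb Ez_tz_t^T=\Pi/d$. With $a=1+D/N$, it follows that

$$
\mathbb E\sum_t\alpha_t^2\le1,\qquad\mathbb EA=\Pi,\qquad\mathbb EA^2=\Big(1+\frac{d-1}N\Big)\Pi\preceq a\Pi .
$$

For $s\ge0$ we have

$$
\sqrt s\ge\frac{3s}{2\sqrt a}-\frac{s^2}{2a^{3/2}},
$$

since with $y=\sqrt{s/a}$ this reads $y(y-1)^2(y+2)\ge0$. Applying it to the eigenvalues of $A$ gives $\mathbb EA^{1/2}\succeq\Pi/\sqrt a$.

Let $V$ be the $D\times N$ matrix with columns $\alpha_tv_{i_t}$. Since $VV^T=W^{1/2}AW^{1/2}$,

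$$
\mathbb E\|V\|_{\rm tr}=\mathbb E\|W^{1/2}A^{1/2}\|_{\rm tr}\ge\operatorname{tr}\big(W^{1/2}\,\mathbb EA^{1/2}\big)\ge\beta/\sqrt a .
$$

Because $N\ge D$, a singular value decomposition of $V$ gives a $D\times N$ matrix $R$ with $RR^T=I$ and $\langle R,V\rangle=\|V\|_{\rm tr}$. Its columns $r_t$ form a Parseval frame. Cauchy–Schwarz, applied jointly to the sum and the expectation, yields

$$
\mathbb E\sum_t(r_t\cdot v_{i_t})^2\ge\Big(\mathbb E\sum_t\alpha_t\,r_t\cdot v_{i_t}\Big)^2\ge\frac{\beta^2}{a}.
$$

The sum on the left is computable and lies in $[0,CD]$. It is therefore at least $\beta^2/a-\delta D$ with probability at least $c\delta$. Repeat the rounding $C\delta^{-1}\log(2/\zeta)$ times and keep the best result.

Pair $r_t$ with the direction $g_{i_t}$ stored with $v_{i_t}$. By (8), (9) and $\sum_t|r_t|^2=D$,

$$
\sum_tSK(r_t,g_{i_t})\ge\frac{\beta^2}a-2\delta D\ge\frac N{N+D}\,\mathrm{OPT}-C\delta D .
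$$

For a small enough constant in $\delta=c\varepsilon$, this is the claim. ∎

## F Limits of slice search

When $q=\mathcal N(0,I)$ and $p\propto qe^{\psi}$, integration by parts turns (1) into

$$
\sqrt{SK(r,g)}=\sup_{\|h\|_{\mathcal H}\le1}\mathbb E_q\big[(r\cdot\nabla\psi(x))\,h(g\cdot x)\big]. \tag{10}
$$

### F.1 Proof of Proposition 1

Write $x=(x_1,x_2,y,z)$ with $y,z\in\mathbb R^{(D-2)/2}$. Define

$$
\Delta=\sqrt{1+|y|^2}-\sqrt{1+|z|^2},\qquad\psi=\tfrac1{10}\sin x_1\sin\Delta+\tfrac1{100}\cos x_2 .
$$

Since $|\nabla\Delta|^2\le2$ and $\|\nabla^2\Delta\|\le1$, we have $\|\nabla^2\psi\|\le(3+\sqrt2)/10<\frac12$.

The function $\psi$ is even in $x_2$ and invariant under orthogonal maps of $y$ and of $z$. Hence $S$ and $H_{e_1}$ are diagonal. Their $y$ and $z$ blocks are scalar with bounded trace, so those entries are $O(1/D)$.

As $D\to\infty$, $\Delta$ converges in law to $\mathcal N(0,1)$. Therefore $100S_{11}\to(1-e^{-4})/4$, whereas $100S_{22}\le1/100$. The active direction is thus $r=e_1$. Likewise, $(H_{e_1})_{11}$ has a positive limit and $(H_{e_1})_{22}=0$, so $g=e_1$.

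Swapping $y$ and $z$ shows that $\mathbb E[\partial_1\psi\mid x_1]=0$. By (10), $SK(e_1,e_1)=0$. On the other hand, $\partial_2\psi=-\frac1{100}\sin x_2$. Since the RBF kernel is universal, $SK(e_2,e_2)$ is a positive number that does not depend on $D$. ∎

### F.2 Proof of Proposition 3

**(a)** We use the cubic form of Nesterov (2003). Take a graph with at least one edge and clique number $\omega$. Assign one coordinate to each vertex and each edge, and put

$$
T[x]=\sum_{ij\in E}x_ix_jx_{ij}.
$$

The theorem of Motzkin & Straus (1965) states that $\sum_{ij\in E}w_iw_j$ has maximum $\frac12(1-1/\omega)$ on the probability simplex. Maximizing first over the edge coordinates therefore gives

$$
\max_{|x|=1}T[x]^2=\tfrac2{27}(1-1/\omega).
$$

A symmetric multilinear form attains its norm on the diagonal (Banach, 1938). So this is also the maximum of $T(r,g,g)^2$ over unit $r,g$.

Fix a smooth cutoff $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let

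$$
\psi(x)=\frac{c_0}D\,T[x]\,\chi(|x|/D).
$$

For a small constant $c_0$ we have $\|\nabla^2\psi\|\le\frac12$. By the Gaussian tail bound, removing the cutoff changes $\nabla\psi$ by $O(e^{-D})$ in $L^2(q)$.

The tensor $T$ vanishes on repeated indices, so $\mathbb E_q\nabla T[x]=0$ and Assumption 2 holds. For the same reason,

$$
\mathbb E_q[T(r,x,x)\mid g\cdot x=t]=(t^2-1)\,T(r,g,g).
$$

By (10),

$$
SK(r,g)=c_1D^{-2}\,T(r,g,g)^2+O(e^{-D}),
$$

where $c_1>0$ because the kernel is universal.

A $D^{-5}$-optimal slice thus has $T(r,g,g)^2$ within $O(D^{-3})$ of $\frac2{27}(1-1/\omega)$. Distinct clique numbers give values at least $2/(27D^2)$ apart. For large $D$ the slice therefore determines $\omega$, which is NP-hard to compute.

**(b)** Let $\mathcal L$ be the normalized Laplacian of a cubic graph on $D$ vertices. Take $x=\pm\sqrt D\,\mathcal L^{1/2}e_i$, with a uniform sign and a uniform vertex $i$, and take $x'=0$. Then $x$ is centered, with covariance $\mathcal L\preceq2I$, and

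$$
W_1(g\cdot x,g\cdot x')=\frac1{\sqrt D}\max_{\sigma\in\{\pm1\}^D}\sigma^T\mathcal L^{1/2}g .
$$

If $\sigma$ cuts a fraction $f(\sigma)$ of the edges, then $|\mathcal L^{1/2}\sigma|^2=2Df(\sigma)$. The max-sliced distance is therefore $\sqrt{2\max_\sigma f(\sigma)}$.

Any unit $g$ gives a cut $\sigma=\operatorname{sign}(\mathcal L^{1/2}g)$ with $\sqrt{2f(\sigma)}\ge W_1(g\cdot x,g\cdot x')$. Since $\max_\sigma f(\sigma)\ge\frac12$, an additive approximation scheme for the slice would be an approximation scheme for MAX-CUT on cubic graphs. That problem is NP-hard to approximate within some constant factor (Alimonti & Kann, 2000). ∎
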